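# A Square-Root Lower Bound for Deterministic Newton-Type Methods for Bounded Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalty, semismooth, smoothing and interior-point methods for a bounded Linear Complementarity Problem (LCP) all solve linear systems built from the matrix of the problem and adaptively chosen diagonal matrices. We determine, up to a logarithmic factor, how many such systems a deterministic method must solve in the worst case if it has no other access to the matrix. Let the matrix be positive definite of order $n$, and let $\kappa$ be the ratio of its norm to its monotonicity constant. For relative accuracy at most $1/5$, the answer is $\min\{\sqrt\kappa,\sqrt n\}$ for symmetric matrices and $\min\{\kappa,\sqrt n\}$ in general. In this model, therefore, the factor $\sqrt n$ in the complexity of interior-point methods cannot be improved. We also show that the best dimension-independent linear rate in this model is exactly that of the Peaceman–Rachford iteration. For randomized methods and nonsymmetric matrices we prove a weaker lower bound of order $\min\{\sqrt\kappa,n^{c}\}$, with an absolute constant $c>0$.

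**Keywords.** Bounded complementarity problems, Power penalty methods, Newton's method, Interior-point methods, Lower complexity bounds.

**AMS subject classifications.** 90C33, 90C51, 90C60, 65K10.

## 1 Introduction

Bounded complementarity problems describe double obstacle problems, contact problems and the optimality conditions of box-constrained minimization (cf. [5]). Many numerical methods for them share one computational kernel. Each iteration combines the Jacobian with diagonal matrices that record the state of the constraints, and solves the resulting linear system. The methods differ in how they choose the diagonal matrices and the right-hand sides, and their cost is usually measured by the number of systems solved.

Wang and Yang [15] approximated the bounded problem by a power penalty equation, established its rate of convergence in the penalty parameter, and solved it by a damped Newton method. For a two-dimensional obstacle problem they needed between 96 and 187 iterations on meshes from $10\times10$ to $160\times160$. They concluded that the count depends little on the number $n$ of unknowns, although the discrete Laplacian in this example has condition number of order $n$. It is natural to ask whether some penalty function, smoothing or continuation strategy guarantees such behaviour under monotonicity assumptions alone.

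Two classical upper bounds are available for positive definite LCPs. Interior-point methods need $O(\sqrt n)$ systems per digit of accuracy [7]. The Peaceman–Rachford iteration [8] needs $O(\sqrt\kappa)$ in the symmetric case and $O(\kappa)$ in general. For symmetric M-matrices, Vladu [14] reduced $\sqrt n$ to $n^{1/3}$.

The known lower bounds concern particular algorithms or trajectories. For linear programming, Todd and Ye [13] obtained a bound of order $n^{1/3}$ for a family of long-step methods. Deza, Nematollahi and Terlaky [4] obtained nearly $\sqrt n$ for methods following the central path, and [1] treats the paths of general self-concordant barriers. Tightness of splitting rates is studied in [6], and mesh-dependent iteration counts for active set methods are reported in [11]. Oracle lower bounds for second-order methods, such as [2], hide the difficulty in an unknown nonlinear function. In an LCP, by contrast, the only nonlinearity is a known box.

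In this paper we prove a lower bound for all deterministic methods that use the matrix only through the kernel described above. No path has to be followed, and all other computation is free. Each such method needs order $\sqrt n$ linear systems, merely to reach relative error $1/5$, on some symmetric problem with condition number at most $n$. More generally, the smaller of the two classical bounds is optimal up to a logarithm for every $n$ and $\kappa$. The behaviour observed in [15], like the improvement in [14], must therefore rest on structure beyond positive definiteness and conditioning. We know of no earlier lower bound for this whole class of methods.

The proof uses a resisting oracle, as in Nemirovsky's work on linear equations [10]. The usual construction hides a chain of directions by rotating it. This fails here, because rotations do not preserve the box and one linear solve can traverse an entire chain. We build a chain that is transmitted by the constraints but blocked by the diagonal matrices the method chooses. We then keep it close to the coordinate axes using the barrier technique of Batson, Spielman and Srivastava [3].

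Section 2 states the problem and defines the class of methods. Section 3 contains the lower bound and Section 4 the matching upper bounds. Randomized methods are treated in Section 5.

## 2 The bounded complementarity problem and Newton-type methods

We use the formulation of [15] with an affine function $f(x)=Ax+q$.

**Problem 2.1** *Given $b\in\mathbb R^n$ with $b<0$, find $x,y\in\mathbb R^n$ such that*
$$f(x)+y\le0,\qquad x\le0,\qquad x^\top(f(x)+y)=0,$$
$$b-x\le0,\qquad y\le0,\qquad y^\top(b-x)=0.$$

Let $\Pi$ be the projection onto $[b,0]$. Eliminating $y$ gives the equivalent equation $x=\Pi(x-f(x))$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for the coordinate vectors. Absolute values and minima of vectors are taken componentwise. We assume the following, with $0<\alpha<\beta$.

**A1.** $\|A\|\le\beta$.

**A2.** $x^\top Ax\ge\alpha\|x\|^2$ for all $x\in\mathbb R^n$.

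Problem 2.1 then has a unique solution, whose $x$-component we denote by $x^*$.

**Remark 2.1** *In [15], $f$ is $\gamma$-Hölder continuous and $\xi$-monotone on $\mathbb R^n$, with $\gamma\le1$ and $\xi\le2$. These conditions force $\xi=2$ and $\gamma=1$. Indeed, cutting a segment into $m$ equal parts gives $(x-x')^\top(f(x)-f(x'))\ge\alpha m^{2-\xi}\|x-x'\|^\xi$ for all $m$, so $\xi=2$. Then $\alpha t\le\beta t^\gamma$ for all $t>0$, so $\gamma=1$. Thus A1 and A2 are the assumptions of [15] for affine $f$, and our lower bounds apply a fortiori to the nonlinear problems considered there.*

Put $\kappa=\beta/\alpha$. Let $\mathcal P$ be the class of problems satisfying A1 and A2, and $\mathcal S$ the subclass with $A=A^\top$. Multiplying $f$ by a positive number does not change $x^*$, so we may use the following normalizations and notation.

| Class | Normalization | $\chi$ | $\rho_*$ |
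|---|---|---|---|
| $\mathcal S$ | $\alpha\beta=1$ | $\sqrt\kappa$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ |
| $\mathcal P$ | $\beta=1$ | $\kappa$ | $\sqrt{(\kappa-1)/(\kappa+1)}$ |

In both cases $1/(2\chi)\le1-\rho_*\le2/\chi$.

**Definition 2.1** *A* solve *takes a vector $r'$ and diagonal matrices $D_1,D_2\ge0$ with $D_1+D_2$ nonsingular. It returns $x$ and $Ax$, where*
$$(D_1A+D_2)x=r'.\tag{2.1}$$
*A* deterministic Newton-type method *is given $n,\alpha,\beta,b,q$ and accesses $A$ only through solves. The input of each solve and the final output $\hat x$ may be arbitrary functions of these data and the earlier answers. Its* relative error *is $\|\hat x-x^*\|/\|x^*\|$ when $x^*\ne0$.*

A product with $A$ is the solve with $D_1=0$ and $D_2=I$. A Newton step for the penalty equation of [15], with any power, penalty parameter and nondecreasing smoothing, has the form
$$(A+D)\Delta x+\Delta y=r_1,\qquad-\Delta x+D'\Delta y=r_2,$$
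with diagonal $D,D'\ge0$. Eliminating $\Delta y$ gives (2.1) with $D_1=D'$ and $D_2=I+D'D$. Line searches are free, since $A\Delta x$ is returned.

The Newton systems of active set methods, of the minimum and Fischer–Burmeister reformulations and their usual smoothings, and of interior-point methods with separable barriers also reduce to (2.1). Methods that choose their steps by inspecting the entries of $A$ are not covered.

We shall work with the Cayley transform
$$C=(A-I)(A+I)^{-1},\qquad A=(I+C)(I-C)^{-1}.$$
If $x=(I-C)v$, then $Ax=(I+C)v$. Hence (2.1) becomes
$$v=\Sigma Cv+r,\tag{2.2}$$
where $r=(D_1+D_2)^{-1}r'$ and $\Sigma=(D_1+D_2)^{-1}(D_2-D_1)$ is diagonal with $\|\Sigma\|\le1$. The answer to the solve is determined by $v$ and $Cv$.

**Lemma 2.1** *(i) If $\|C\|\le c<1$, then A1 and A2 hold with $\beta=1/\alpha=(1+c)/(1-c)$.*

*(ii) Every problem in $\mathcal S$ or $\mathcal P$ has $\|C\|\le\rho_*$, with the $\rho_*$ of its class. Conversely, this bound gives a problem in $\mathcal S$ when $C$ is symmetric, and a problem in $\mathcal P$ when $C$ is skew-symmetric.*

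PROOF. For $x=(I-C)v$ we have $x^\top Ax=\|v\|^2-\|Cv\|^2$. Both $\|x\|$ and $\|Ax\|$ lie between $(1-c)\|v\|$ and $(1+c)\|v\|$. This proves (i).

The statements about $\mathcal S$ follow by diagonalization. In $\mathcal P$, put $a=\|Ax\|^2+\|x\|^2\le2\|x\|^2$. Then $2x^\top Ax\ge a/\kappa$, so
$$\frac{\|(A-I)x\|^2}{\|(A+I)x\|^2}=\frac{a-2x^\top Ax}{a+2x^\top Ax}\le\rho_*^2 .$$
If $C$ is skew-symmetric, then $\|Ax\|^2=\|x\|^2=\|v\|^2+\|Cv\|^2$. It follows that $x^\top Ax\ge\frac{1-\rho_*^2}{1+\rho_*^2}\|x\|^2=\|x\|^2/\kappa$. □

**Lemma 2.2** *If $\|C\|<1$, then $z^*=x^*-f(x^*)$ is the unique fixed point of*
$$\Psi(z)=C(z-2\Pi z+q)-q,$$
*and $x^*=\Pi z^*$. The map $\Psi$ has Lipschitz constant at most $\|C\|$.*

PROOF. We have $\Pi z^*=x^*$, $z^*+q=-(A-I)x^*$ and $z^*-2x^*+q=-(A+I)x^*$. Thus $\Psi(z^*)=z^*$. The rest follows because $I-2\Pi$ is nonexpansive. □

All our hard problems have $q=-\tau w_0$, where $w_0=(e_1-e_2)/\sqrt2$ and $\tau>0$. Consider the modulus equation (cf. [9])
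$$z=C|z|+(I-C)w_0.\tag{2.3}$$
If $\|C\|\le c<1$, it has a unique solution, and $\|z\|\le2/(1-c)$. Choose $\tau$, depending only on $b$ and $c$, so small that $\tau z>b$. Then $\tau z$ is the fixed point of $\Psi$, and
$$x^*=\tau\min\{z,0\}.\tag{2.4}$$
Here $x^*\neq0$ because $q$ has a positive component. The lower bound $b$ is inactive, so our lower bounds also hold for the ordinary LCP.

## 3 The hard problems and the lower bound

The construction rests on the following observation. The vectors $w=e_i-e_j$ and $|w|=e_i+e_j$ are orthogonal, and $\Sigma w$ is also orthogonal to $|w|$ if $\Sigma_{ii}=\Sigma_{jj}$. Suppose that $C$ maps $|w|$ to the next vector of the same kind. A signal then passes along the chain in (2.3), but is stopped in (2.2).

To hide the chain we must perturb its vectors so that they are exactly orthogonal to what the method has seen. The first two lemmas control this perturbation. The first is a version of the upper barrier argument of [3].

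**Lemma 3.1** *Let $2N\le M\le n$. Matrices $B_1,\dots,B_N\in\mathbb R^{n\times n}$ of norm at most $1$ and rank at most $M$ are presented in turn. Two columns of each are selected before the next matrix, which may depend on the selections, is presented. At each step there is a set of at least $3n/4$ admissible column indices with the following property. As long as only admissible columns are selected, the matrix of all selected columns has squared norm at most $24M/n$.*

PROOF. For a positive semidefinite $Y$ with eigenvalues $\omega>\lambda_1\ge\dots\ge\lambda_n$, put
$$\Phi_k(\omega,Y)=\sum_{a=1}^M(\omega-\lambda_a)^{-k}.$$
If $\operatorname{rank}Y\le M$, then
$$\Phi_1(\omega,Y)=\operatorname{tr}(\omega I-Y)^{-1}-(n-M)/\omega.\tag{3.1}$$
Let $Y$ be the sum of $cc^\top$ over the columns $c$ selected in the first $t$ steps, and let $\omega=16(M+t)/n$. We maintain the conditions
$$Y\prec\omega I,\qquad\Phi_1(\omega,Y)\le n/16 .$$
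They hold for $t=0$, and they imply the lemma since $\omega\le24M/n$.

For the next step put $\omega'=\omega+16/n$, $H=(\omega'I-Y)^{-1}$ and
$$\Delta=\Phi_1(\omega,Y)-\Phi_1(\omega',Y)\ge\frac{16}n\Phi_2(\omega',Y).$$
Call a column $c$ of the next matrix $B$ admissible if
$$c^\top H^2c/\Delta+c^\top Hc\le1/2.\tag{3.2}$$
Since $BB^\top\preceq I$ has rank at most $M$, we have $\operatorname{tr}(H^kBB^\top)\le\Phi_k(\omega',Y)$. The left side of (3.2), summed over all columns, is therefore at most $n/8$. So at least $3n/4$ columns are admissible.

An admissible $c$ has $2c^\top Hc<1$, so $Y+2cc^\top\prec\omega'I$. By (3.1), the Sherman–Morrison formula and (3.2),
$$\Phi_1(\omega',Y+2cc^\top)=\Phi_1(\omega',Y)+\frac{2c^\top H^2c}{1-2c^\top Hc}\le\Phi_1(\omega,Y).$$
For two admissible columns $c,c'$, the matrix $Y+cc^\top+c'c'^\top$ is the mean of $Y+2cc^\top$ and $Y+2c'c'^\top$. All three have rank at most $M$. The convexity of $Y\mapsto\operatorname{tr}(\omega'I-Y)^{-1}$ and (3.1) show that both conditions are preserved. □

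In the rest of this section we assume $1\le N\le10^{-3}\sqrt n$ and put
$$\delta=n^{-1/2},\qquad\nu=1+3\delta,\qquad i_0=1,\quad j_0=2,\quad u_0=e_1,\quad u_0'=e_2 .$$

**Lemma 3.2** *For $t=1,\dots,N$, suppose we are given a symmetric matrix $\Sigma_t$ and a subspace $V_t$ of dimension at most $7N$ that contains $e_{i_a},e_{j_a},u_a,u_a'$ for all $a<t$. Both may depend on earlier choices. At each step we can choose two distinct, previously unused indices $i_t,j_t$ and vectors $u_t,u_t'\perp V_t$ with*
$$u_t^\top\Sigma_tu_t=u_t'^\top\Sigma_tu_t'.\tag{3.3}$$
*Moreover, this can be done so that at every stage the matrices $U=[u_0,u_0',u_1,u_1',\dots]$, $F=[e_{i_0},e_{j_0},e_{i_1},e_{j_1},\dots]$ and $R=U-F$ satisfy*
$$\|U\|\le\nu,\qquad\|R\|^2\le\delta,\qquad\|F^\top R\|\le4\delta.\tag{3.4}$$

PROOF. Let $P_t$ be the orthogonal projection onto $V_t$, and put $Q_t=I-P_t$ and $\varrho=16\sqrt{N/n}$. We maintain $\|R\|\le\varrho$.

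We run two copies of Lemma 3.1 with $M=7N$, selecting the same indices in both. The first copy receives $P_t$. The second receives $R^\top/\varrho$, padded with zero rows, where $R$ consists of the columns chosen before step $t$. At least $n/2$ indices are admissible for both copies. No previously used index $i$ is among them, because then $\|P_te_i\|^2=1>168N/n$.

Put $\theta_i=e_i^\top Q_t\Sigma_tQ_te_i$, and let $l$ maximize $|\theta_l|$. Replacing $\Sigma_t$ by $-\Sigma_t$ does not affect (3.3), so assume $\theta_l\ge0$. By the pigeonhole principle there are admissible $i\ne j$ with
$$0\le\theta_j-\theta_i\le\frac{2\theta_l}{n/2-1}\le9\delta^2\theta_l .$$
The quadratic $\varphi(s)=(e_i+se_l)^\top Q_t\Sigma_tQ_t(e_i+se_l)$ satisfies
$$\varphi(0)\le\theta_j,\qquad\max\{\varphi(3\delta),\varphi(-3\delta)\}\ge\theta_i+9\delta^2\theta_l\ge\theta_j .$$
Hence $\varphi(s)=\theta_j$ for some $|s|\le3\delta$. We set
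$$i_t=i,\qquad j_t=j,\qquad u_t=Q_t(e_i+se_l),\qquad u_t'=Q_te_j,$$
which gives (3.3).

Let $U_t,F_t,R_t$ be the two-column blocks belonging to step $t$. Then $R_0=0$ and
$$R_t=-P_tF_t+E_t,\qquad\|E_t\|_F\le3\delta .$$
The blocks $U_t=Q_tF_t+E_t$ have mutually orthogonal ranges, so $\|U\|\le\nu$. The first copy of Lemma 3.1 gives
$$\|R\|\le\sqrt{168N/n}+3\sqrt{N/n}\le\varrho .$$
Since $N/n\le10^{-3}\delta$, we obtain $\|R\|^2\le\delta$.

It remains to consider the blocks $F_t^\top R_a$ of $F^\top R$.

- For $t<a$ they vanish, because $F_t^\top U_a=F_t^\top F_a=0$.
- Each diagonal block has norm at most $\|P_tF_t\|^2+3\delta\le168N/n+3\delta$.
- The rows of the strictly lower block triangular part are $\varrho$ times the columns selected in the second copy. This part has norm at most $\varrho\sqrt{168N/n}\le208N/n$.

Thus $\|F^\top R\|\le376N/n+3\delta\le4\delta$. □

We now fix a deterministic method that performs $T\le N$ solves, and a number $0<\rho\le\rho_*$. For vectors chosen as in Lemma 3.2, put
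$$w_t=\frac{u_t-u_t'}{\sqrt2},\qquad s_t=\frac{u_t+u_t'}{\sqrt2},\qquad C_K=\frac\rho{\nu^2}\sum_{t=1}^K\left(w_ts_{t-1}^\top\pm s_{t-1}w_t^\top\right).\tag{3.5}$$
The sign is $+$ for $\mathcal S$ and $-$ for $\mathcal P$. We give the method the vector $q=-\tau w_0$ of Section 2, with $c=\rho$.

For $t\le T$, let $(\Sigma_t,r_t)$ be the input of the $t$th solve in the form (2.2). For $T<t\le N$, put $\Sigma_t=0$ and $r_t=0$. At step $t$ we do the following.

1. Let $V_t$ be the span of $r_t$, of $v_1,\dots,v_{t-1}$, and of $e_{i_a},e_{j_a},u_a,u_a',\Sigma_tu_a,\Sigma_tu_a'$ for $0\le a<t$. Its dimension is at most $7t$.
2. Choose $i_t,j_t,u_t,u_t'$ by Lemma 3.2.
3. Let $v_t$ solve $v=\Sigma_tC_tv+r_t$. If $t\le T$, answer the solve using $v_t$ and $C_tv_t$.

Let $\hat w_t,\hat s_t\in\mathbb R^{2N+2}$ equal $(1,-1)/\sqrt2$ and $(1,1)/\sqrt2$, respectively, on the $t$th pair of coordinates, and zero elsewhere ($0\le t\le N$). These vectors form an orthonormal basis, and
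$$C_K=\frac{\rho}{\nu^2}UJ_KU^\top,\qquad J_K=\sum_{t=1}^K\left(\hat w_t\hat s_{t-1}^\top\pm\hat s_{t-1}\hat w_t^\top\right).$$
Since $\|J_K\|\le1$, we have $\|C_K\|\le\rho$. So step 3 is well defined, and by Lemma 2.1 each $C_K$ defines a problem in the required class.

**Lemma 3.3** *For every $K$ with $T\le K\le N$, all $T$ answers are correct for the problem defined by $C_K$.*

PROOF. Fix $t\le T$. For $a>t$, the vectors $w_a$ and $s_a$ are orthogonal to $v_t$, because $v_t\in V_a$.

The range of $C_t$ lies in the span of $w_1,\dots,w_t,s_0,\dots,s_{t-1}$. Therefore $v_t\in V_t+\mathbb R\,\Sigma_tw_t$. Now $s_t\perp V_t$, and $s_t^\top\Sigma_tw_t=0$ by (3.3). Hence $s_t\perp v_t$ as well.

It follows from (3.5) that $C_Kv_t=C_tv_t$. So $v_t$ is also the unique solution of (2.2) for $C_K$, and the answer is the same. □

The next lemma shows that the solution of the complementarity problem does run through the whole chain. Put
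$$\zeta_K=\sum_{t=0}^K\rho^t\hat w_t,\qquad\sigma=\frac\delta{1-\rho}.$$

**Lemma 3.4** *If $\sigma\le1/100$, then the solution $z_K$ of (2.3) with $C=C_K$ satisfies*
$$\|z_K\|\le1.16\,\|\zeta_K\|,\qquad\|F^\top z_K-\zeta_K\|\le20\sigma\|\zeta_K\| .$$

PROOF. Write $\zeta=\zeta_K$ and $G=F^\top R$. The vector $w_0$ is orthogonal to $s_0$ and to $w_t,s_t$ for $t\ge1$, so $C_Kw_0=0$. Hence $z_K=U\zeta^*$, where $\zeta^*$ is the fixed point of the $\rho$-contraction
$$\Theta(\zeta')=\rho\nu^{-2}J_KU^\top|U\zeta'|+\hat w_0 .$$
On the other hand, $|\zeta|=\sum_{t\le K}\rho^t\hat s_t$, which gives
$$\zeta=\rho J_K|\zeta|+\hat w_0.\tag{3.6}$$

The columns of $F$ are distinct coordinate vectors. Therefore $|U\zeta|=F|\zeta|+h$ with $|h|\le|R\zeta|$, and consequently $|F^\top h|\le|G\zeta|$. We have
$$U^\top|U\zeta|-|\zeta|=G^\top|\zeta|+F^\top h+R^\top h .$$
By (3.4), the norm of this vector is at most $(2\|G\|+\|R\|^2)\|\zeta\|\le9\delta\|\zeta\|$. Since $1-\nu^{-2}\le6\delta$, (3.6) yields $\|\Theta(\zeta)-\zeta\|\le15\delta\|\zeta\|$. Thus
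$$\|\zeta^*-\zeta\|\le15\sigma\|\zeta\|,\qquad\|\zeta^*\|\le1.15\,\|\zeta\| .$$
The first assertion follows from $\nu\le1.003$. The second follows from $F^\top z_K=\zeta^*+G\zeta^*$ and $\|G\|\le4\sigma$. □

We can now prove the main result.

**Theorem 3.1** *Consider either class $\mathcal S$ or $\mathcal P$. Let $b<0$, $2T+1\le10^{-3}\sqrt n$ and $0<\rho\le\rho_*$. For every deterministic Newton-type method that performs $T$ solves, there is a problem in the class with lower bound $b$ and $x^*\ne0$ such that*
$$\frac{\|\hat x-x^*\|}{\|x^*\|}\ \ge\ \frac{\rho^{T+1}}4-\frac{25}{(1-\rho)\sqrt n}.\tag{3.7}$$

PROOF. We may assume $\sigma\le1/100$, as otherwise the right side is negative. Take $N=2T+1$. By Lemma 3.3, the method has the same output $\hat x$ for $C_T$ and $C_N$. Let $x_T^*$ and $x_N^*$ be the two solutions, and put $m=\|\zeta_T\|+\|\zeta_N\|$. Then $m\le(1+\sqrt2)\|\zeta_T\|$ and
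$$\|\min\{\zeta_N,0\}-\min\{\zeta_T,0\}\|=\frac{\rho^{T+1}}{\sqrt2}\|\zeta_T\|\ge\frac{\rho^{T+1}}{3.42}\,m .$$
Apply (2.4) and Lemma 3.4, and estimate the difference of the solutions on the coordinates selected by $F$. This gives
$$\|x_N^*-x_T^*\|\ge\tau m\left(\frac{\rho^{T+1}}{3.42}-20\sigma\right),\qquad\|x_N^*\|+\|x_T^*\|\le1.16\,\tau m .$$
By the triangle inequality, the relative error of $\hat x$ for one of the two problems is at least $\|x_N^*-x_T^*\|/(\|x_N^*\|+\|x_T^*\|)$. Since $3.42\times1.16<4$, (3.7) follows. □

**Remark 3.1** *The theorem remains true if solves with $A^\top$ are allowed. For $\mathcal S$ there is nothing to prove. The hard matrices for $\mathcal P$ satisfy $A^\top=A^{-1}$, so a solve with $A^\top$ is a solve with $A$ in which $D_1$ and $D_2$ are exchanged.*

## 4 Sharpness of the lower bound

The following upper bounds are classical [7, 8]. We verify that they hold in the present model and for the relative error.

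**Lemma 4.1** *In either class, and for $0<\varepsilon\le1/5$, there are deterministic Newton-type methods that attain*

*(i) relative error at most $2\sqrt\kappa\,\rho_*^T$ with $T$ solves;*

*(ii) relative error at most $\varepsilon$ with $O(\sqrt n\log(n\kappa/\varepsilon))$ solves.*

PROOF. (i) Use the Peaceman–Rachford iteration $z_{t+1}=\Psi(z_t)$ from $z_0=-q$, and output $\Pi z_T$. Each step takes one solve, because $C=I-2(A+I)^{-1}$. Since $\|z_0-z^*\|=\|(I-A)x^*\|\le2\sqrt\kappa\|x^*\|$, the claim follows from Lemmas 2.1 and 2.2.

(ii) Normalize $\beta=1$ and put $x_0=\Pi(-q)$. If $x_0=0$, then $x^*=0$. Otherwise, nonexpansiveness of $\Pi$ gives $\|x^*-x_0\|\le2\|x^*\|$, so $\|x_0\|\le3\|x^*\|$. Adding the inequalities
$$(Ax^*+q)^\top(x_0-x^*)\ge0,\qquad(x_0+q)^\top(x^*-x_0)\ge0$$
gives $\|x^*\|\le2\kappa\|x_0\|$.

Let $L=3\kappa\|x_0\|$, and truncate all entries of $b$ and $q$ to $[-L,L]$. This keeps $x^*$ in the box and preserves the signs of the entries of $f(x^*)$, so $x^*$ is unchanged. After dividing by $L$, we may assume that these entries lie in $[-1,1]$ and that $\|x^*\|\ge1/(9\kappa)$.

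We apply the short-step method to $X=(x,y)$ and $W=(f(x)+y,\,b-x)$. Write $\circ$ for the componentwise product and $\mathbf 1$ for the vector of ones. We maintain
$$X<0,\qquad W<0,\qquad\|X\circ W-\mu\mathbf 1\|\le\mu/4 .$$
These conditions hold for $x=b/2$, $\mu=4\sqrt n$ and $y_i=\mu/x_i$. Put $\mu'=(1-1/(8\sqrt{2n}))\mu$ and take the Newton step
$$W\circ\Delta X+X\circ\Delta W=\mu'\mathbf 1-X\circ W .$$
Eliminating $\Delta y$ leaves one solve with a matrix $A+D$, where $D$ is positive diagonal.

The right side has norm at most $3\mu/8$, and $\Delta X^\top\Delta W=\Delta x^\top A\Delta x\ge0$. Dividing the equation componentwise by $\sqrt{X\circ W}$ therefore gives
$$\|\Delta X\circ\Delta W\|\le\frac{(3\mu/8)^2}{2(3\mu/4)}=\frac{3\mu}{32}\le\frac{\mu'}4 .$$
All products $X_iW_i$ stay above $3\mu/4-3\mu/32$ along the step. So the conditions are preserved with $\mu'$ in place of $\mu$. Finally,
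$$\|x-x^*\|^2/\kappa\le f(x)^\top(x-x^*)\le X^\top W\le3n\mu,$$
which proves (ii). □

Let $\mathcal T(\varepsilon,n)$ be the least number of solves with which a deterministic Newton-type method guarantees relative error at most $\varepsilon$ on the class. Let $\mathcal E(T,n)$ be the infimum of the worst-case relative error over such methods with $T$ solves.

**Corollary 4.1** *Let $\chi=\sqrt\kappa$ for $\mathcal S$ and $\chi=\kappa$ for $\mathcal P$. There is an absolute constant $K_0$ such that, for all $n\ge1$, $\kappa>1$ and $0<\varepsilon\le1/5$,*
$$10^{-4}\min\{\chi,\sqrt n\}-1\ \le\ \mathcal T(\varepsilon,n)\ \le\ K_0\min\{\chi,\sqrt n\}\log\frac{n\kappa}\varepsilon.\tag{4.1}$$
*Moreover, for every $T$,*
$$\tfrac14\rho_*^{T+1}\ \le\ \sup_n\mathcal E(T,n)\ \le\ 2\sqrt\kappa\,\rho_*^T.\tag{4.2}$$

PROOF. The upper bounds follow from Lemma 4.1. Suppose $T+1<10^{-4}\min\{\chi,\sqrt n\}$, and put $\rho=1-1/(10(T+1))$. Then $\rho\le\rho_*$ and $\rho^{T+1}\ge0.9$. The right side of (3.7) exceeds $0.225-0.025=1/5$, which proves (4.1). For (4.2), take $\rho=\rho_*$ in (3.7) and let $n\to\infty$. □

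By (4.2), no strategy for updating the diagonal matrices has a better dimension-independent worst-case rate than an iteration that uses the single matrix $A+I$ throughout.

## 5 Randomized methods

A randomized Newton-type method is a probability distribution over deterministic methods with Borel measurable rules. The adversary of Section 3 cannot be used against it. We instead plant a random chain and mask it by Gaussian noise. The truncated likelihood ratios below are in the spirit of [12]. The exponents have not been optimized.

Let $T$ be sufficiently large, and put
$$N=4T,\qquad d=N^{104},\qquad p=N^{-2},\qquad\eta=N^{-3},\qquad\rho=1-1/N .$$
Assume $n\ge N^{106}$, and split the first $(N+1)d$ coordinates of a vector $v$ into blocks $v^0,\dots,v^N\in\mathbb R^d$. The matrix $C$ will vanish on the remaining coordinates, which play no role.

In block $0$ we keep $w_0$ and $s_0=|w_0|$. For $t\ge1$, let $w_t\in\mathbb R^d$ have independent entries, equal to $\pm(pd)^{-1/2}$ with probability $p/2$ each and to $0$ otherwise. Put $s_t=|w_t|-\mathbb E|w_t|$. Note that $\|w_t\|^2,\|s_t\|^2\le1/p$ always. Let $Z_t$ be $d\times d$ standard Gaussian matrices, with all the $w_t$ and $Z_t$ independent. For $0\le K\le N$, the law $\mathbb P_K$ refers to the matrix $C$ defined by
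$$(Cv)^0=0,\qquad(Cv)^t=M_tv^{t-1},\qquad M_t=\rho\,1_{\{t\le K\}}\,w_ts_{t-1}^\top+pd^{-1/2}Z_t.\tag{5.1}$$
This matrix is nilpotent. Equation (2.2) is solved by forward substitution: $v^0=r^0$ and $v^t=r^t+\Sigma^tM_tv^{t-1}$, where $\Sigma^t$ is the $t$th diagonal block of $\Sigma$.

Fix a deterministic method with $T$ solves. In its $a$th solve, let $o_{t,a}$ be the normalized component of $v^{t-1}$ orthogonal to $o_{t,1},\dots,o_{t,a-1}$. Then
$$h_{t,a}:=p^{-1}\sqrt d\,M_to_{t,a}=1_{\{t\le K\}}\gamma_{t,a}w_t+g_{t,a},\qquad\gamma_{t,a}=\rho p^{-1}\sqrt d\,s_{t-1}^\top o_{t,a},$$
with $g_{t,a}=Z_to_{t,a}$. If the component is zero, put $o_{t,a}=0$ and let $h_{t,a}=g_{t,a}$ be a fresh Gaussian vector.

By rotation invariance, the $g_{t,a}$, in the order in which they are produced, are independent standard Gaussian vectors, independent of the $w_t$. The $h_{t,a}$ determine all the answers, and each $o_{t,a}$ is a function of the previously produced $h$'s. We regard $\mathbb P_K$ as the joint law of the $w$'s and $h$'s, and put
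$$\Gamma_t(a)=\sum_{a'\le a}\gamma_{t,a'}^2 .$$

**Lemma 5.1** *Let $1\le t\le N$, $a\le T$, $0<\Gamma\le N^{43}$ and $\pi=\mathbb P_{t-1}(\Gamma_t(a)>\Gamma)$. Let $\mathcal H$ be generated by the $h$'s of the first $a$ solves, by $w_1,\dots,w_{t-1}$ and by $|w_t|$. Then*
$$\mathbb P_t(E)\le\mathbb P_{t-1}(E)+\pi+\eta\qquad\text{for }E\in\mathcal H.\tag{5.2}$$
*If $E$ is allowed to depend also on $w_t$, then*
$$\mathbb P_t(E)\le e^{\Gamma/(2p)}\,\mathbb P_{t-1}(E)^{1/2}+\pi+\eta.\tag{5.3}$$

PROOF. Under $\mathbb P_{t-1}$, the vector $w_t$ is independent of the $h$'s and of the other $w$'s. Put $\tilde\gamma_j=\gamma_{t,j}1_{\{\Gamma_t(j)\le\Gamma\}}$ and
$$L(w)=\exp\sum_{j\le a}\left(\tilde\gamma_jw^\top h_{t,j}-\tfrac12\tilde\gamma_j^2\|w\|^2\right).$$
Each $\tilde\gamma_j$ is determined before $h_{t,j}$ is drawn, so $\mathbb E_{t-1}L(w)=1$ for every fixed $w$. Since $L(w)L(w')=L(w+w')\exp(w^\top w'\sum_j\tilde\gamma_j^2)$, we obtain
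$$\mathbb E_{t-1}L(w)L(w')\le e^{\Gamma|w^\top w'|}.\tag{5.4}$$

Let $\tilde{\mathbb P}$ have density $L(w_t)$ with respect to $\mathbb P_{t-1}$. For the first $a$ solves it agrees with $\mathbb P_t$ on the event $\{\Gamma_t(a)\le\Gamma\}\in\mathcal H$. Hence
$$\mathbb P_t(E)\le\tilde{\mathbb P}\big(E\cup\{\Gamma_t(a)>\Gamma\}\big).\tag{5.5}$$

On $\mathcal H$, the density $\bar L$ of $\tilde{\mathbb P}$ is the average of $L(w_t)$ over the signs of $w_t$. Let $w,w'$ be independent signings of $|w_t|$. Then $S=\Gamma w^\top w'$ is a Rademacher sum with variance at most $\Gamma^2/(p^2d)\le N^{-14}$. By (5.4),
$$\mathbb E_{t-1}(\bar L-1)^2\le\mathbb Ee^{|S|}-1\le\left(\mathbb ES^2\;\mathbb Ee^{2|S|}\right)^{1/2}\le2N^{-7}\le\eta^2 .$$
So $\tilde{\mathbb P}$ and $\mathbb P_{t-1}$ differ by at most $\eta$ on $\mathcal H$, and (5.5) gives (5.2). Also, (5.4) gives $\mathbb E_{t-1}L(w_t)^2\le e^{\Gamma/p}$. Now (5.3) follows from (5.5) and the Cauchy–Schwarz inequality. □

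The next lemma shows that one solve uncovers at most two links. Put $a_t=\min\{\lfloor t/2\rfloor,T\}$. Let $\Lambda_t=N^{43}$ if $a_t>a_{t-1}$, and $\Lambda_t=N^8$ otherwise.

**Lemma 5.2** *For $1\le t\le N$, we have $\pi_t:=\mathbb P_{t-1}(\Gamma_t(a_t)>\Lambda_t)\le5t\eta$.*

PROOF. We have $\pi_1=0$ because $a_1=0$. We show that $\pi_{t+1}\le\pi_t+5\eta$. Write $a=a_t$.

Suppose first that $a_{t+1}=a$. Under $\mathbb P_{t-1}$, the vector $s_t$ is independent of the $o$'s, and its entries are independent and centred with variance at most $1/d$. Hence $\mathbb E_{t-1}\Gamma_{t+1}(a)\le Tp^{-2}\le N^5$. Markov's inequality and (5.2) give $\pi_{t+1}\le\pi_t+2\eta$.

Now suppose that $a_{t+1}=a+1$, so that $\Lambda_t=N^8$. The first $a$ solves determine the input $(\Sigma,r)$ of the next one. Let $V\subset\mathbb R^d$ be spanned by $r^t$ and by $o_{t+1,j}$ and $\Sigma^th_{t,j}$ for $j\le a$. Its dimension is at most $N$. Let $P$ be the orthogonal projection onto $V$, and put $B=(I-P)\Sigma^t$ and $\xi=Bh_{t,a+1}$. All the vectors $o_{t+1,j}$ with $j\le a+1$ lie in $V\oplus\mathbb R\xi$. Therefore
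$$\Gamma_{t+1}(a+1)\le N^4d\left(\|Ps_t\|^2+\frac{(s_t^\top\xi)^2}{\|\xi\|^2}\right),\tag{5.6}$$
where the last term is omitted if $\xi=0$.

Consider the inequalities
$$d\,(s_t^\top c)^2\le N^{13}\|c\|^2,\qquad d\,(w_t^\top B^\top s_t)^2\le N^{13}\|B^\top s_t\|^2,\tag{5.7}$$
where $c$ runs over an orthonormal basis of $V$ and the columns of $B$. By Hoeffding's inequality, each fails under $\mathbb P_{t-1}$ with probability at most $2e^{-N^{11}/2}$. For the last one, we condition on $|w_t|$. By (5.3) with $\Gamma=N^8$, the $\mathbb P_t$-probability that any of them fails is at most
$$e^{N^{10}/2}\left(6d\,e^{-N^{11}/2}\right)^{1/2}+\pi_t+\eta\le\pi_t+2\eta .$$

Under $\mathbb P_t$ we have $\xi=B(\gamma w_t+g)$, where $\gamma^2\le dN^6$ and $g$ is a fresh Gaussian vector. By Chebyshev's inequality, $|g^\top B^\top s_t|\le N^{3/2}\|B^\top s_t\|$ except with probability $\eta$. If $B\ne0$ has singular values $\sigma_i$, then Gaussian integration gives
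$$\mathbb E_g\exp\left(-\frac{\|\xi\|^2}{2\eta^2\|B\|_F^2}\right)\le\prod_i\left(1+\frac{\sigma_i^2}{\eta^2\|B\|_F^2}\right)^{-1/2}\le\eta .$$
So $\|\xi\|\ge\eta\|B\|_F$ except with probability $2\eta$.

Outside these exceptional events, (5.7) gives
$$d\|Ps_t\|^2\le N^{14},\qquad(s_t^\top\xi)^2\le4N^{19}\|B^\top s_t\|^2,\qquad d\|B^\top s_t\|^2\le N^{13}\|B\|_F^2 .$$
The right side of (5.6) is then at most $N^4(N^{14}+4N^{38})\le N^{43}$. Thus $\pi_{t+1}\le\pi_t+5\eta$. □

**Theorem 5.1** *There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$, $\kappa\ge256T^2$ and $n\ge(4T)^{106}$. For every randomized Newton-type method with $T$ solves, there is a problem in $\mathcal P$ on which its relative error exceeds $1/5$ with probability greater than $1/3$.*

PROOF. Here we normalize $\alpha\beta=1$. By Chebyshev's inequality and the standard norm bound for Gaussian matrices, the following holds for all $t$ with probability $1-o(1)$ as $T\to\infty$: $\|Z_t\|\le3\sqrt d$, and the numbers
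$$\|w_t\|^2,\qquad2\|\min\{w_t,0\}\|^2,\qquad\|s_t\|^2,\qquad s_t^\top|w_t|$$
are within $2p$ of $1$. On this event $\|C\|\le1-1/(2N)$. By Lemma 2.1(i) and $\kappa\ge16N^2$, the problem belongs to $\mathcal P$. We take $q=-\tau w_0$ as in Section 2, with $c=1-1/(2N)$.

Let $\tilde z$ have blocks $\rho^tw_t$ for $t\le K$ and vanish elsewhere. By (5.1), its residual in (2.3) is $O(N^{-2})\|\tilde z\|$. Its distance from the solution of (2.3) is therefore $O(1/N)\|\tilde z\|$.

Call the blocks with $t>2T$ the tail, and measure norms in units of $\tau\sqrt{N/2}$. By (2.4), the following limits hold as $T\to\infty$.

- For $K=2T$, the norm of $x^*$ tends to $\sqrt{(1-e^{-1})/2}<0.57$, and that of its tail tends to $0$.
- For $K=N$, the norm of $x^*$ tends to $\sqrt{(1-e^{-2})/2}<0.66$, and that of its tail tends to $\sqrt{(e^{-1}-e^{-2})/2}>0.34$.

Let $E$ be the event that the tail of $\hat x$ has norm greater than $0.15$. Suppose the method had relative error at most $1/5$ with probability at least $2/3$ on every problem. Then
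$$\mathbb P_N(E)\ge2/3-o(1),\qquad\mathbb P_{2T}(E)\le1/3+o(1).$$
However, $a_t=T$ for $t>2T$. Summing (5.2) over these $t$ and using Lemma 5.2 gives
$$\mathbb P_N(E)\le\mathbb P_{2T}(E)+6N^2\eta=\mathbb P_{2T}(E)+6/N .$$
This holds for every deterministic method, and hence on average for the randomized one. It is a contradiction for large $T$. □

Theorem 5.1 rules out a number of solves polylogarithmic in $n$ and $\kappa$ on $\mathcal P$, even with randomization. It is not claimed to be sharp, and it covers neither symmetric matrices nor solves with $A^\top$. Whether randomized methods can improve on the exponent $1/2$ in (4.1) is left open.
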